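# The Optimal Depth of Incremental Compression Is the Complexity of Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incremental compression extracts a shortest feature of a string and repeats this on the remaining parameters until they are incompressible. We ask what the number of layers says about the string $x$. It is proven that on every universal machine this number is at least proportional to $K(C(x)|x)$, the complexity of the complexity of $x$, and that suitable machines attain this bound for all strings at once. With $r\ge2$ pairs of features and descriptive maps in use, the constant of proportionality can approach $1/\log r$ but cannot reach it. With one pair, some strings of length at most $n$ need $\Omega(n)$ layers, whereas two pairs can finish every such string in $O(\log n)$ layers.

**Keywords:** Incremental compression · Algorithmic complexity · Complexity of complexity · Descriptive maps · Halting probability

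## 1 Introduction

For any layered representation of data, one would like to know how many layers the data require. Franz's theory of incremental compression [1] gives this question an exact meaning. A string is written as $x=f(p)$, where $f$ is a shortest feature and the parameters $p=f'(x)$ are computed by a shortest descriptive map. The same is then done to $p$. Since nobody chooses the number of layers in advance, it ought to measure something about $x$. Natural guesses are the amount of information in $x$ and the amount of redundancy.

The closest earlier work is that of Franz, Antonenko and Soletskyi [2], who corrected and extended the theory. They bound the error of each step by $O(\log l(x))$. They obtain logarithmically many steps by requiring each step to shrink the string by a constant factor, which is possible only while the string remains highly compressible. Fenner and Fortnow [3] studied how the size of a compressor that is applied once trades off against the length of its output.

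The present paper determines the optimal number of layers for the original rule of choosing features, for each individual string. It is given by the information needed to learn the complexity of $x$ when $x$ itself is known. This quantity was introduced by Gács [4] in his study of the symmetry of information. Its worst case was settled by Bauwens and Shen [5] and is closely related to the enumeration bounds of Beigel et al. [6]. The main new step is a matching upper bound for every string, achieved by a process that has no separate memory and must shorten its input, reversibly, at every step.

## 2 Preliminaries

Strings are binary and are identified with natural numbers. The length of $x$ is $l(x)$. Logarithms are binary, and $\lg z$ abbreviates $\log(|z|+2)$.

A *machine* is a partial computable function $M(f,p)$ such that, for each $p$, the programs $f$ on which it halts form a prefix-free set. A machine $U$ is *universal* if for each machine $M$ there is a string $m$ with $U(mf,p)=M(f,p)$ for all $f,p$. We write $f(p)$ for $U(f,p)$.

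Since $U$ will vary, we fix a reference universal machine $U_0$ to define the prefix complexity $K(x|y)$. We also fix an optimal decompressor $D$ to define the plain complexity $C(x)=\min\{l(q):D(q)=x\}$. Plain complexity is the natural benchmark here because parameters are charged by their plain length. Put

$$d(x)=l(x)-C(x),\qquad \gamma(x)=K(C(x)\,|\,x).$$

These are the *deficiency*, which is at least $-O(1)$, and the *complexity of complexity*. Constants in $O(\cdot)$ never depend on the string being compressed.

Besides the subadditivity of $K$ and the bound $K(z)=O(\lg z)$ for integers, we use four facts. The first three are standard [7].

- **(P1)** If $K(y|x,C(x))\le j$, then $C(y)\le C(x)+j+O(\lg j)$. The same conclusion follows from $K(y|x)\le j$.
- **(P2)** If $\nu\ge0$ is lower semicomputable and $\sum_t\nu(t|y)\le1$ for all $y$, then $K(t|y)\le-\log\nu(t|y)+O(1)$.
- **(P3)** $K(a,b|x)=K(a|x)+K(b|a,K(a|x),x)+O(1)$.
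- **(P4)** $\max_{l(x)=n}\gamma(x)=\log n+O(1)$.

The upper bound in (P4) comes from writing $C(x)$ with a number of digits determined by $n$. The lower bound follows from [5, Theorem 1]: for every $n$, some $x$ of length $n$ has $C(C(x)|x)\ge\log n-O(1)$.

## 3 An Example

Let the feature be $D$ and consider two descriptive maps. The cautious map returns the first description it finds that saves a fixed number of bits. It works on every sufficiently compressible string, but may make little progress. The bold map searches for a description of half the length, and runs forever if there is none. If the bold map has the shorter program, it takes precedence whenever it succeeds. The choice of a shortest descriptive map thus answers one halting question per layer.

This suggests locating $C(x)$ by bisection in about $\log l(x)$ layers. However, a layer sees only its input, so the state of the search must be stored in the parameters, and the original string may happen to look like a misleading state. Bisection is also wasteful. If $x=y0^{l(y)}$ with incompressible $y$, then $C(x)=l(x)/2+O(1)$ and $\gamma(x)=O(1)$. This string has much information and much redundancy, yet a bounded number of layers should suffice. Section 6 resolves both difficulties.

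## 4 Definitions

**Definition 1 (Shortest pairs).** *A pair $(f,f')$ **compresses** $x$ if*

$$f(f'(x))=x\quad\text{and}\quad l(f)+l(f'(x))<l(x).$$

*Then $f$ is a **feature**, $f'$ is a **descriptive map** and $f'(x)$ is the string of **parameters**. Order strings by length and then lexicographically. Order pairs by their features and then by their descriptive maps. The **shortest pair** $(f^*,f'^*)$ of $x$ is the least pair compressing $x$.*

These are the notions of [1], with a fixed rule for ties.

**Definition 2 (Runs, depth and width).** *A **scheme** $(U,c)$ consists of a universal machine and an integer tolerance $c$ that is at least the length of some $U$-program for $D$. The **run** of $x$ starts at $p_0=x$. As long as $d(p_{i-1})>c$, it takes the shortest pair $(f_i^*,f_i'^*)$ of $p_{i-1}$ and sets $p_i=f_i'^*(p_{i-1})$. The number $k=k(x)$ of steps is the **depth** of $x$. The number of different pairs occurring in all runs is the **width** of the scheme.*

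A run therefore ends when the parameters are incompressible up to a constant. Other stopping rules are treated in Corollary 1. Note that every tail of a run is itself a run.

**Lemma 1.** *In every scheme, each string with $d(x)>c$ has a shortest pair, and the width is finite.*

This is essentially the observation on universal features made in [2]. The proofs of all statements are collected in the appendix.

## 5 Lower Bounds on the Number of Layers

The last parameters of a run nearly reveal the complexity of its input.

**Lemma 2.** *In every scheme, for $0\le i\le k(x)$,*

$$K(C(x)\,|\,x,p_i)=O(\lg i+\lg d(p_i)).$$

*In particular, $\gamma(x)\le K(p_k|x)+O(\lg k)$.*

**Theorem 1 (Depth on every machine).** *Let $r\ge2$. In every scheme of width at most $r$, all strings $x$ satisfy*

1. $k(x)\log r\ge\gamma(x)-O(\lg\gamma(x))$ *and*
2. $\sum_{i=1}^k l(f_i'^*)\ge\gamma(x)-O(\lg\gamma(x))$.

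By (P4), no machine can do with $o(\log n)$ layers on all strings of length $n$. When all layers use the same pair, exponentially more are needed.

**Theorem 2 (A single pair is slow).** *In every scheme of width one,*

$$\max_{l(x)\le n}k(x)=\Theta(n).$$

## 6 Machines of Optimal Depth

The main result is that the first bound of Theorem 1 can be matched string by string.

**Theorem 3 (Optimal depth).** *For every integer $r\ge2$ and every $\eta>0$ there is a universal machine $U$ such that, for each sufficiently large $c$, the scheme $(U,c)$ has width at most $r$ and satisfies*

$$k(x)\le(1+\eta)\frac{\gamma(x)}{\log r}+O(1)\quad\text{for all }x.\tag{6.1}$$

The idea is to search for the digits of the probability that a random program outputs a correct upper bound on $C(x)$. As with Chaitin's halting probability [8], these digits tell us how long to wait for short programs. The search is restarted on the current parameters after every $B+1$ layers, for a constant $B$. A misleading input can then waste only $B$ layers. We will see that restarting loses almost none of the progress already made.

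**Targets.** Call an integer $t\ge C(y)$ a *target* for $y$. Let $Z_y$ be the set of programs $z$ for which $U_0(z,y)$ is a target for $y$. This set is infinite, prefix-free and enumerable uniformly in $y$. Let $Z_y^s$ be the finite part enumerated by stage $s$, and put

$$\Omega_y^s=\sum_{z\in Z_y^s}2^{-l(z)}<1.$$

A number $\alpha$ is *reached* for $y$ if $\Omega_y^s\ge\alpha$ for some $s$.

A *word* $w$ is a sequence of $|w|$ digits from $\{0,\dots,r-1\}$, and $0.w$ is its value as a fraction in base $r$. If $0.w$ is reached for $y$, let $s(y,w)$ be the first stage at which this happens. The outputs of the programs in $Z_y^{s(y,w)}$ are the *seen* targets. Let $t(y,w)$ be the least of them, or $\infty$ if there is none.

**Tags.** Fix $B\ge1$. Encode the words with $|w|\le B+1$ by distinct strings $[w]$ of a common length $h$, computably in $B$. If $p$ begins with $[w]$ and $|w|\le B$, put $w(p)=w$. Otherwise let $w(p)$ be the empty word. Call $p$ *fresh* if $w(p)$ is empty.

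**The feature.** For $l(\tau)=h$, put $u(\tau q)=D(q)$, provided that $D(q)$ is longer than $\tau q$. In all other cases $u$ is undefined.

**The descriptive maps.** Let $q(p,j)$ be the first $D$-description of $p$ of length at most $j$ found by dovetailing. It is defined exactly when $C(p)\le j$. On input $p$, write $m=l(p)-h-2$ and $w=w(p)$. Put

$$g_0(p)=[w0]\,q(p,m).$$

For $1\le a<r$, first compute $y=u^{|w|}(p)$, and then put

$$g_a(p)=\begin{cases}[wa]\,q(p,m)&\text{if }|w|<B\text{ and }0.wa\text{ is reached for }y,\\[2pt] [wa]\,q\big(p,\min\{m,\;t(y,w)+B^2\}\big)&\text{if }|w|=B\text{ and }0.w\text{ is reached for }y.\end{cases}$$

If neither case applies, or a subcomputation diverges, $g_a(p)$ is undefined. All these functions are partial computable uniformly in $B$.

**The machine.** Let $e=\lceil\log(r+1)\rceil$, and let $\beta_a$ be the number $r-1-a$ written with $e$ bits, so that $\beta_a\ne1^e$. Define

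$$U(0,p)=u(p),\qquad U(1\beta_a,p)=g_a(p),\qquad U(1^{e+1}f,p)=U_0(f,p),\tag{6.2}$$

with no other halting programs. This is a universal machine. Take any tolerance $c\ge h+1$ allowed by Definition 2.

**Lemma 3.** *Every step of a run in this scheme uses the feature $u$ and the map $g_a$ with the largest $a$ for which $g_a$ is defined on the current string.*

Call $B+1$ consecutive steps starting from a fresh string a *round*. A round either gets close to a given target or makes that target easier to describe.

**Lemma 4.** *For all sufficiently large $B$ there is a number $\Delta=B\log r-O(\lg B)>0$, where the implied constant depends only on $r$, with the following property. Suppose that a round leads from $y$ to $y'$ and that $t$ is a target for $y$. Then $y'$ is fresh, $t'=t+B^2$ is a target for $y'$, and*

$$l(y')\le t'+h\qquad\text{or}\qquad K(t'|y')\le K(t|y)-\Delta.\tag{6.3}$$

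**Lemma 5.** *Fix such a $B$ and put $\rho=(B+1)/\Delta$. Let $t$ be a target for an arbitrary string $x$, and let $\kappa=K(t|x)$. Then the run of $x$ has an index $i\le\rho\kappa+O(1)$ such that $i=k(x)$ or $l(p_i)\le t+O(\kappa+1)$.*

Theorem 3 is obtained from the target $t=C(x)$. For $r=2$, deleting the program of $g_1$ from (6.2) leaves a universal machine whose schemes with large tolerance have width one. By Theorem 2, this one descriptive map makes the difference between linear and logarithmic depth.

The factor $1+\eta$ in (6.1) is unavoidable.

**Theorem 4 (No best scheme).** *Let $r\ge2$, and suppose that a scheme of width at most $r$ satisfies $k(x)=O(\gamma(x)+1)$. Then there is a $\delta>0$ such that*

$$k(x)\ge(1+\delta)\frac{\gamma(x)}{\log r}-O(1)\quad\text{for all }x.$$

Hence every such scheme is beaten by a constant factor, on all strings with large $\gamma(x)$, by another scheme of width at most $r$.

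## 7 Efficiency of the Optimal Schemes

**Corollary 1.** *The largest depth among strings of length $n$ is $\Omega(\log n)$ in every scheme and $\Theta(\log n)$ in the schemes of Theorem 3. This remains true if runs are continued until no feature exists, or are stopped at the first $p_i$ whose prefix complexity on $U$ is at least $l(p_i)$.*

Typical data need far fewer layers.

**Corollary 2.** *Let $P_n$ be a computable family of rational-valued distributions on strings of length $n$. In the schemes of Theorem 3, $k(x)=O(\log\log n)$ with $P_n$-probability at least $1-1/n$.*

These schemes also keep up with any compressor that has been tailored to the data, even when they have only two descriptive maps.

**Theorem 5 (Layers can replace program length).** *Consider a scheme constructed in Sect. 6. Whenever programs $f,f'$ satisfy $f(f'(x))=x$, the run of $x$ has, within $O(l(f)+l(f'))$ steps, either ended or reached parameters no longer than $f'(x)$. The implied constant does not depend on $f$ and $f'$.*

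Finally, few layers, short descriptive maps and a short final description can be had together.

**Theorem 6 (Total lengths).** *For every $\eta>0$ there is a scheme in which all strings $x$ satisfy*

1. $k(x)\le\eta\gamma(x)+O(1)$,
2. $\sum_{i=1}^k l(f_i'^*)\le(1+\eta)\gamma(x)+O(1)$ *and*
3. $\sum_{i=1}^k l(f_i^*)+l(p_k)\le C(x)+\eta\gamma(x)+O(1)$.

In [1,2], each descriptive map is bounded by $O(\log l(x))$. On the machine of Theorem 6, all of them together take at most $(1+\eta)\log l(x)+O(1)$ bits. By Theorem 1, no machine achieves a coefficient below one.

## 8 Discussion

Up to a constant factor and an additive constant, there is a least depth function among all schemes, and it is $K(C(x)|x)$. This is an invariance theorem for the number of layers, and it gives Gács's quantity an operational meaning. A string needs many layers on every machine exactly when it is hard to tell how far it can be compressed.

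The results count layers and do not bound running time. The descriptive maps perform unbounded searches, and selecting a shortest pair is not computable, just as in [1]. The optimal machines are also specially constructed, and Theorem 2 shows that some condition on the machine is necessary. It would be interesting to know which quantity replaces $\gamma(x)$ when features and descriptive maps have to run quickly.

## A Proofs

*Proof (Lemma 1).* For each $f$, let $s_f$ be a program that on input $x$ searches by dovetailing for a $p$ with $f(p)=x$ and $l(f)+l(p)<l(x)$. If such a $p$ exists, then $(f,s_f)$ compresses $x$. If $d(x)>c$, it does exist for a program $f$ of $D$ with $l(f)\le c$: take a shortest description of $x$. Hence the shortest pair exists and satisfies $l(f^*)\le c$ and $l(f'^*)\le\max_{l(f)\le c}l(s_f)$. □

*Proof (Lemma 2).* By Lemma 1, the first $i$ pairs of the run can be listed in $O(i+1)$ bits. Given this list, $x$ and $p_i$ are computable from each other. By (P1), $|C(x)-C(p_i)|=O(i+1)$. Now

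$$C(x)=l(p_i)-d(p_i)+\big(C(x)-C(p_i)\big).$$

The first term is known from $p_i$, and the other two can be specified in $O(\lg d(p_i)+\lg i)$ bits. The last claim follows by subadditivity, since $-O(1)\le d(p_k)\le c$. □

*Proof (Theorem 1).*

1. Specifying $k$ and one of at most $r^k$ sequences of pairs gives $K(p_k|x)\le k\log r+O(\lg k)$. By Lemma 2, $\gamma(x)\le k\log r+O(\lg k)$. If $k\ge\gamma(x)$, the claim is trivial. Otherwise $\lg k\le\lg\gamma(x)$, and it follows.

2. Let $S=\sum_i l(f_i'^*)$. The empty program never halts on a universal machine, so $k\le S$. Given $x$, the concatenation $f_1'^*\cdots f_k'^*$ can be parsed: $f_1'^*$ is its unique prefix that halts on $x$, then $f_2'^*$ is the unique prefix of the rest that halts on $p_1$, and so on. Thus $K(p_k|x)\le S+O(\lg S)$, and Lemma 2 gives $\gamma(x)\le S+O(\lg S)$. Conclude as in (1). □

*Proof (Theorem 2).* Every step shortens the string, so $k(x)\le l(x)$.

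For the lower bound, let $(f,g)$ be the only pair. The set $X=\{p:d(p)>c\}$ is enumerable. The map $g$ is defined on $X$ and is injective there, since $f$ inverts it.

Let $N$ be a power of two and $b$ a large integer, and put $\ell_j=N-bj$. Let $T_j$ be the set of strings of length at least $\ell_j$ that occur as $p_j$ in the run of some string of length $N$. This set is enumerable uniformly in $N,b,j$. We claim that, for a suitable $b$ independent of $N$,

$$|T_j|\ge2^{\ell_j}\quad\text{whenever }\ell_j>N/2.$$

This holds for $j=0$. Suppose that it holds for $j$ and that $\ell_{j+1}>N/2$. Consider the first $2^{\ell_{j+1}+1}$ strings enumerated into $T_j$. Each is determined by $b$ and its index, written with exactly $\ell_{j+1}+1$ bits. Indeed, the length of the index gives $\ell_{j+1}$. This gives $N$, the least power of two not below $\ell_{j+1}$, and then $j$.

These strings therefore have plain complexity at most $\ell_{j+1}+O(\lg b)$ and length at least $\ell_{j+1}+b$. For $b$ large enough, independently of $N$ and $j$, they all belong to $X$. Their runs continue, and their images under $g$ are distinct. Fewer than $2^{\ell_{j+1}}$ strings are shorter than $\ell_{j+1}$, so at least $2^{\ell_{j+1}}$ images belong to $T_{j+1}$. This proves the claim.

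It follows that some string of length $N$ has depth at least $N/(2b)-1$. Choose $N$ with $n/2<N\le n$. □

*Proof (Lemma 3).* Whenever $g_a(p)$ is defined, it has length at most $h+m=l(p)-2$ and satisfies $u(g_a(p))=p$. So the pair $(0,1\beta_a)$ compresses $p$. If $d(p)>c\ge h+1$, then $C(p)\le m$ and $g_0(p)$ is defined. The program $0$ is the least program that ever halts, so it is the selected feature. It cannot be a descriptive map, because $u$ lengthens its input. The next programs in order are those of $g_{r-1},\dots,g_0$. □

*Proof (Lemma 4).* In this proof, constants depend only on $r$. Let $y=y_0,y_1,\dots,y_{B+1}=y'$ be the round.

*The digits.* We show by induction that, for $0\le i\le B$, the word $w_i=w(y_i)$ has length $i$ and

$$0.w_i\text{ is reached for }y,\qquad 0.w_i+r^{-i}\text{ is not}.\tag{A.1}$$

For $i=0$ this follows from $0\le\Omega_y^s<1$. Let $i<B$. We have $u^i(y_i)=y$ and $d(y_i)>c$. So $g_a(y_i)$ is defined exactly when $0.w_ia$ is reached for $y$. By Lemma 3, $w_{i+1}=w_ia$ for the largest such $a$. The number $0.w_ia+r^{-i-1}$ is not reached, by maximality if $a<r-1$ and by (A.1) if $a=r-1$. This completes the induction.

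Put $w=w_B$. The tag of $y'$ encodes $w$ followed by one more digit, so $y'$ is fresh.

*The new target.* Both $y_B$ and $y'$ can be computed from $y$, the number $B$ and the indices of the maps used. By (P1), for large $B$,

$$C(y_B),\ C(y')\le C(y)+O(B)\le C(y)+B^2.\tag{A.2}$$

In particular, $t'$ is a target for $y'$.

*Case 1: $t$ is seen at stage $s(y,w)$.* Then $C(y)\le t(y,w)\le t$. By (A.2) and $d(y_B)>c$,

$$C(y_B)\le\min\{l(y_B)-h-2,\ t(y,w)+B^2\}.$$

So $g_{r-1}(y_B)$ is defined and equals $y'$. Its length is at most $h+t+B^2=t'+h$.

*Case 2: $t$ is not seen.* Define $\nu(\cdot\,|\,\tilde y,\tilde w)$ for an arbitrary string $\tilde y$ and word $\tilde w$ as follows. Start from zero and wait until $0.\tilde w$ is reached for $\tilde y$. For each program $z$ that enters $Z_{\tilde y}$ after stage $s(\tilde y,\tilde w)$, add $r^{|\tilde w|}2^{-l(z)}$ to the weight of $U_0(z,\tilde y)$. Stop for good if an addition would take the total above one. This function satisfies the hypotheses of (P2), and its definition does not involve $B$.

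For our $y$ and $w$, (A.1) shows that the programs entering after stage $s(y,w)$ satisfy $\sum_z2^{-l(z)}\le r^{-B}$. So the procedure is never stopped. A shortest program for $t$ given $y$ is among them, because $t$ is a target and is not seen. Hence $\nu(t|y,w)\ge r^B2^{-K(t|y)}$, and (P2) gives

$$K(t|y,w)\le K(t|y)-B\log r+O(1).$$

From $y'$ and $B$ we can read off $w$ and compute $y=u^{B+1}(y')$. Therefore

$$K(t'|y')\le K(t|y,w)+O(\lg B)\le K(t|y)-B\log r+O(\lg B),$$

which is the second alternative of (6.3). □

*Proof (Lemma 5).* From now on, constants may depend on $B$. A step from a string that is not fresh adds one digit to the word in its tag. So within $B$ steps the run ends or reaches a fresh string $y$. In the first case we are done.

In the second case, $x$ and $y$ are computable from each other with $O(1)$ bits of advice. For a suitable constant $b$, the number $t+b$ is therefore a target for $y$, and $K(t+b|y)\le\kappa+O(1)$.

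Apply Lemma 4 to successive rounds, raising the target by $B^2$ each time. Complexities are nonnegative, so the second alternative of (6.3) can hold at most $(\kappa+O(1))/\Delta$ times in a row. Thus, within $J\le\kappa/\Delta+O(1)$ rounds, the run ends or reaches a string of length at most $t+b+JB^2+h=t+O(\kappa+1)$. This takes at most $B+J(B+1)\le\rho\kappa+O(1)$ steps. □

*Proof (Theorem 3).* The width is at most $r$ by Lemma 3. Since $\rho\to1/\log r$ as $B\to\infty$, we can fix $B$ with $\rho<(1+\eta)/\log r$. Since $x=u^j(p_j)$, (P1) gives

$$C(x)\le C(p_j)+O(\lg j)\quad\text{for all }j\le k.\tag{A.3}$$

Write $\gamma=\gamma(x)$ and apply Lemma 5 with $t=C(x)$. It yields $i\le\rho\gamma+O(1)$ such that $i=k$ or

$$l(p_i)\le C(x)+O(\gamma+1).\tag{A.4}$$

We first derive a crude bound. Suppose that (A.4) holds. Every later step removes at least one bit, so by (A.3),

$$C(x)\le l(p_k)+O(\lg k)\le C(x)+O(\gamma+1)-(k-i)+O(\lg k).$$

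Thus $k\le O(\gamma+1)+O(\lg k)$. In both cases we obtain

$$k(x)=O(\gamma(x)+1)\quad\text{for all }x.\tag{A.5}$$

We now apply this bound to the tail of the run. If $i<k$, then (A.3) and (A.4) give $|d(p_i)|=O(\gamma+1)$. Since $C(p_i)=l(p_i)-d(p_i)$, it follows that $\gamma(p_i)=O(\lg\gamma)$. Using (A.5) for $p_i$,

$$k(x)=i+k(p_i)\le\rho\gamma+O(\lg\gamma).$$

This also holds if $i=k$. It implies (6.1) because $\rho<(1+\eta)/\log r$. □

*Proof (Theorem 4).* Let $(f,g)$ be the least of the pairs that occur in runs. A step at $p$ uses this pair exactly when $d(p)>c$ and $(f,g)$ compresses $p$. This is an enumerable condition. So, given $L$, we can enumerate the strings whose first $L$ steps all use $(f,g)$.

Suppose that such strings exist for every $L$, and let $x_L$ be the first one found. Then $C(x_L)=O(\lg L)$, and hence $\gamma(x_L)=O(\lg L)$. Since $k(x_L)\ge L$, this contradicts the hypothesis.

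As tails of runs are runs, there is therefore an $L\ge2$ such that no run uses $(f,g)$ in $L$ consecutive steps. Cut the sequence of pairs of a run into blocks of length $L$ and a shorter remainder. Each full block has at most $r^L-1$ possible values. By Lemma 2,

$$\gamma(x)\le K(p_k|x)+O(\lg k)\le\frac kL\log(r^L-1)+O(\lg k).$$

Choose $\delta>0$ with $\frac1L\log(r^L-1)<\frac{\log r}{1+\delta}$. Then $\gamma(x)\le\frac{k\log r}{1+\delta}+O(1)$. □

*Proof (Corollary 1).* The first claim follows from Lemma 1, Theorems 1 and 3, and (P4).

For the other rules, extend the run for as long as a compressing pair exists. A string $p$ whose prefix complexity on $U$ is below $l(p)$ has a feature with empty parameters. So both rules stop somewhere along the extended run.

Suppose that $j$ steps follow $p_k$. We can describe $p_k$ by giving $j$ and $l(p_{k+j})$ in $O(\log n)$ bits, then $p_{k+j}$, and then the $j$ features, innermost first. The features are parsed as in the proof of Theorem 1. Each step saves at least one bit, so $C(p_k)\le l(p_k)-j+O(\log n)$. Since $d(p_k)\le c$, we get $j=O(\log n)$. This proves the upper bound.

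For the lower bound, take $x$ with $\gamma(x)\ge\log n-O(1)$. Only a stop at some $i<k$ needs attention. In that case $K(p_i)\ge l(p_i)-O(1)$, so $d(p_i)=O(\log n)$. Since $K(p_i|x)=O(i+1)$, Lemma 2 gives $\gamma(x)\le O(i+1)+O(\log\log n)$. Hence $i=\Omega(\log n)$. □

*Proof (Corollary 2).* By (P2), $K(x)\le-\log P_n(x)+O(\log n)$. The strings with $P_n(x)<2^{-K(x)}/n$ have total probability at most $1/n$ by Kraft's inequality. For all other strings, $K(x)$, and hence $C(x)$, is within $O(\log n)$ of $\lceil-\log P_n(x)\rceil$. This number is computable from $x$, so $\gamma(x)=O(\log\log n)$. Apply Theorem 3. □

*Proof (Theorem 5).* Let $L=l(f)+l(f')$. For a suitable constant $b$, the number $t=l(f'(x))+2l(f)+b$ is a target for $x$, because $x$ is described by a self-delimiting copy of $f$ followed by $f'(x)$. Moreover, $K(t|x)=O(L)$. By Lemma 5, within $O(L)$ steps the run ends or reaches length at most $l(f'(x))+O(L)$. Each further step removes at least one bit, so $O(L)$ more steps suffice. □

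*Proof (Theorem 6).* Put $\theta=\eta/3$. Choose $r=2^e-1$ so large that

$$\frac{1+\theta}{\log r}<\theta\qquad\text{and}\qquad\frac{(1+\theta)(e+1)}{\log r}<1+\eta.$$

Take the scheme constructed for Theorem 3 with $r$ and $\theta$. Its feature has length $1$ and its descriptive maps have length $e+1$. Claims (1) and (2) follow, as does $\sum_i l(f_i^*)=k\le\theta\gamma+O(1)$, where $\gamma=\gamma(x)$.

It remains to bound $l(p_k)$. By Lemma 2 and (6.1),

$$K(C(x),p_k\,|\,x)\le k\log r+O(\lg k)\le(1+\theta)\gamma+O(\lg\gamma).$$

By (P3), the left side equals $\gamma+K(p_k|C(x),\gamma,x)+O(1)$. Removing $\gamma$ from the condition costs $O(\lg\gamma)$ bits, so

$$K(p_k|x,C(x))\le\theta\gamma+O(\lg\gamma).$$

Now (P1) and the stopping rule give

$$l(p_k)\le C(p_k)+c\le C(x)+\theta\gamma+O(\lg\gamma).$$

Adding the lengths of the features gives at most $C(x)+2\theta\gamma+O(\lg\gamma)\le C(x)+\eta\gamma+O(1)$, which is (3). □
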